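# Sharp Limits on the Effective Adaptation Rate in Safety-Critical Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a certainty-equivalence model reference adaptive controller must adapt, in the worst case, to respect a prescribed error bound when the size of a matched uncertainty is unknown. We assume exact measurements and zero initial error, and we admit every deterministic causal update law that sees the basis function only along the trajectory. Specifically, for $N$ unknown constant parameters, we characterize, up to a boundary case, all bounds on the effective adaptation rate that can be guaranteed as a function of the uncertainty size. Asymptotically, not knowing this size costs a factor of exactly $N$, whereas memoryless barrier laws pay an unbounded factor even for one parameter. We then treat weights of unknown magnitude $w\ge w_0>0$ and unknown speed $r$, assuming known control effectiveness and a decay margin $\beta>0$. For every $\mu>1$ and $\delta>0$, one law guarantees the rate $\max\{O(w^2\log^{1+\delta}w),\,\mu wr/\beta\}$. In the worst case, $\mu<1$ is impossible, and so is $\delta=0$ when $N>2\mu$. An example also shows that a time-varying performance bound can raise the rate of an existing barrier law by an arbitrarily large factor.

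## I. Introduction

An adaptive controller keeps an uncertain system close to its reference model by adapting quickly. Fast adaptation, however, makes the update law stiff and reduces robustness. If the size of the uncertainty is known, a Lyapunov argument gives an adaptation rate that is sufficient for safety. If it is unknown, the rate has to be raised online, and the question is how far.

Barrier Lyapunov functions [2] and set-theoretic adaptive control [3], [4] raise the rate as the error approaches its bound. Arabi, Garg, and Panagou [1] extend this mechanism to nonlinear reference models and compare designs by the resulting *effective adaptation rate*. Sufficient gains based on known parameter bounds are given in [5], and [6] adjusts the gain online. Several converse results are also available. In particular, [7] shows that the order of the residual error of a fixed-gain projection law is sharp, [8] finds the minimax peak state of a scalar discrete-time plant with a known parameter interval, and [9] gives integral conditions on the gain needed for prescribed-time regulation. In online and stochastic optimization, an unknown radius is known to cost logarithmic factors [10], [11]. To our knowledge, the adaptation rate that safety requires under an unknown uncertainty bound has not been determined.

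We study this rate for the control architecture of [1], with exact measurements, zero initial error, and the update laws of Definition 2. Let $E$ be the initial weight error energy. For constant parameters, a designer who knows $E$ needs the normalized rate $E$ in the worst case, while the law of [1] with gain $\gamma$ uses up to $(\gamma+E)^2/\gamma$. Our results are as follows.

- With $N$ unknown constant parameters, every rate bound $K(E)$ that can be guaranteed satisfies $\liminf_{E\to\infty}K(E)/E\ge N$. A law with at most $N$ gain switches guarantees $\gamma+(1+\delta)NE$ (Theorem 1 and Corollary 1).
- A locally Lipschitz bound can be guaranteed for all $N$ exactly when $\int_0^\infty dE/K(E)\le1$. Memoryless barrier laws attain all such bounds and no others, even when $N=1$ (Theorem 2).
- For drifting weights, with known control effectiveness and a positive decay margin, the optimal coefficient of the drift term can be approached without upper bounds on the magnitude or the speed. With three or more weights, doing so forces the magnitude term to be superlinear in $E$ (Theorem 3).

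The lower bounds use the resisting-oracle idea of [12]. The constructions borrow the dimension count of triggered identification [13], the use of parameter sets consistent with the data (see [8]), switching along a fixed list of controllers [14], and the cumulative-sum test [15].

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $I_m$ for the identity matrix. Relations involving time derivatives hold almost everywhere. A *profile* is a nondecreasing function $K:[0,\infty)\to(0,\infty)$.

We use the following version of the projection operator of [16].

**Definition 1.** Fix $q>1$ and $B>0$. Let $\chi$ equal $0$ for $\|\hat\theta\|\le B/q$, equal $1$ for $\|\hat\theta\|\ge B$, and be affine in $\|\hat\theta\|$ in between. Then
$$\mathrm{Proj}_B(\hat\theta,y)\triangleq y-\chi\max\{0,\hat\theta^{\mathrm T}y\}\,\hat\theta/\|\hat\theta\|^2,$$
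with the value $y$ when $\chi=0$.

This map is locally Lipschitz and has no outward component on $\|\hat\theta\|=B$. It only removes part of the outward radial component of $y$, so
$$\|\mathrm{Proj}_B(\hat\theta,y)\|\le\|y\|,\qquad(\theta-\hat\theta)^{\mathrm T}y\le(\theta-\hat\theta)^{\mathrm T}\mathrm{Proj}_B(\hat\theta,y)\quad\text{if }\|\theta\|\le B/q.\tag{1}$$

We also use the second mean value theorem in the following form. If $H$ is absolutely continuous and $\rho:[\tau_0,\tau_1]\to[0,1]$ is nondecreasing, then
$$\int_{\tau_0}^{\tau_1}\rho\dot H\,d\tau\le\max_{\tau\in[\tau_0,\tau_1]}\big[H(\tau_1)-H(\tau)\big].\tag{2}$$

## III. Problem Formulation

Following [1], consider the system and reference model
$$\dot x=F(x)+D\Lambda u+DW_{\mathrm p}^{\mathrm T}(t)\sigma_{\mathrm p}(x),\qquad\dot x_{\mathrm r}=F_{\mathrm r}(x_{\mathrm r},c),\qquad x(0)=x_{\mathrm r}(0).\tag{3}$$
Here $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The weight matrix $W_{\mathrm p}\in\mathbb R^{s\times m}$ and the constant positive diagonal matrix $\Lambda$ are uncertain. Let $e=x-x_{\mathrm r}$, and let $\epsilon(t)>0$ be a continuously differentiable performance bound. The signals $c$, $x_{\mathrm r}$, and $\epsilon$ are bounded, and $c$ is piecewise continuous. The maps $F$, $F_{\mathrm r}$, and $\sigma_{\mathrm p}$, as well as $u_{\mathrm n}$ and $\nabla V$ below, are locally Lipschitz.

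**Assumption 1.** A nominal control $u_{\mathrm n}(x,x_{\mathrm r},c)$, a function $V$, and constants $k_0,k_1,k_2>0$ are known such that, for $\|e\|\le\epsilon(t)$,
$$k_1\|e\|^2\le V(e)\le k_2\|e\|^2,\qquad\nabla V^{\mathrm T}g\le-k_0\|e\|^2,$$
where $g\triangleq F(x)-F_{\mathrm r}(x_{\mathrm r},c)+Du_{\mathrm n}$.

**Assumption 2.** A *decay margin* $\beta\ge0$ is known such that $k_0/k_2+2\dot\epsilon/\epsilon\ge\beta$ for all $t$.

The case $\beta=0$ is Assumption 4 of [1]. We keep the control law of [1] and start it at the nominal controller:
$$u=-\hat W^{\mathrm T}\sigma,\qquad\sigma=[\sigma_{\mathrm p}^{\mathrm T},u_{\mathrm n}^{\mathrm T}]^{\mathrm T},\qquad\hat W(0)=\hat W_0\triangleq[0,-I_m]^{\mathrm T}.\tag{4}$$
With $W^{\mathrm T}=\Lambda^{-1}[W_{\mathrm p}^{\mathrm T},-I_m]$, the error obeys $\dot e=g+D\Lambda(W-\hat W)^{\mathrm T}\sigma$. Define
$$z\triangleq\frac{V(e)}{k_1\epsilon^2},\qquad Y\triangleq\frac{\sigma\nabla V^{\mathrm T}D}{k_1\epsilon^2},\qquad p\triangleq\mathrm{tr}\big[\Lambda(W-\hat W)^{\mathrm T}Y\big].$$
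As long as $z\le1$, the two assumptions give
$$\dot z=f+p,\qquad f\triangleq\frac{\nabla V^{\mathrm T}g}{k_1\epsilon^2}-\frac{2\dot\epsilon}{\epsilon}z\le-\beta z.\tag{5}$$
Since $z$ and $f$ are measured, integrals of $p$ are available without differentiating the state.

We call the closed loop *safe* if its solution exists and satisfies $z<1$ for all $t\ge0$. This is the condition $h>0$ of [1], and it implies $\|e\|<\epsilon$. In this notation, the update law of [1] is
$$\dot{\hat W}=\frac{\gamma}{(1-z)^2}\,Y,\tag{6}$$
combined with a componentwise projection onto a box that must contain $W$.

**Definition 2.** An *update law* is a deterministic causal rule that generates a locally absolutely continuous $\hat W$ and gives a unique closed-loop solution. It may use all design data and the exact past of $x$, $x_{\mathrm r}$, $c$, and $\sigma$. It accesses $\sigma_{\mathrm p}$ only through its values along the trajectory. It has *rate at most* $\kappa$ on a trajectory if
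$$\|\dot{\hat W}\|\le\kappa\|Y\|.\tag{7}$$

The effective adaptation rate of [1] corresponds to $\kappa/(k_1\epsilon^2)$. Definition 2 allows memory, switching, matrix gains, and arbitrary update directions.

Suppose that $N$ entries of $\pi=(W_{\mathrm p},\operatorname{diag}\Lambda)$ are unknown and that the others have their nominal values, $0$ in $W_{\mathrm p}$ and $1$ in $\Lambda$. In [1], $N=(s+1)m$. For constant $\pi$, let
$$\mathcal E_\pi(\hat W)\triangleq\tfrac12\mathrm{tr}\big[\Lambda(W-\hat W)^{\mathrm T}(W-\hat W)\big].$$
We measure the size of the uncertainty by
$$E\triangleq\mathcal E_\pi(\hat W_0)=\sum_{j=1}^m\frac{\|\mathrm{col}_j(W_{\mathrm p})\|^2+(1-\Lambda_{jj})^2}{2\Lambda_{jj}}.\tag{8}$$

**Definition 3.** An update law *attains* a profile $K$ if it is safe with rate at most $K(E)$ for every basis function $\sigma_{\mathrm p}$ and all constant values of the unknown entries. A profile is *$N$-attainable* if such a law exists for every system as above with $N$ unknown entries.

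**Remark 1.** For constant $\pi$, any law $\dot{\hat W}=\kappa(t)Y$ satisfies
$$\tfrac{d}{dt}\mathcal E_\pi(\hat W)=-\kappa p.\tag{9}$$
For constant $\kappa$, the sum $\kappa z+\mathcal E_\pi$ is therefore nonincreasing, and every $\kappa>E$ is safe. Lemma 1 below shows that no rate below $E$ suffices in general. Thus $E$ is the benchmark for a designer who knows the size of the uncertainty.

## IV. Adaptation Rates Required for Performance Guarantees

### A. A test system

All lower bounds use one instance of (3). Let $a>0$, $n=2$, $m=1$, $s=N$, and $\Lambda=1$, and take
$$F=-ax,\quad F_{\mathrm r}=-ax_{\mathrm r},\quad D=[1,0]^{\mathrm T},\quad x(0)=[0,1]^{\mathrm T},\quad u_{\mathrm n}=0,\quad V=\tfrac12\|e\|^2,\quad\epsilon=1.$$
The assumptions hold with $\beta=2a$.

The state $x_2=x_{\mathrm r2}=\exp(-at)$ acts as a clock. Hence every compactly supported Lipschitz signal $\omega:[0,\infty)\to\mathbb R^N$ equals $\sigma_{\mathrm p}(x(t))$ for a Lipschitz function $\sigma_{\mathrm p}$ of $x_2$ with the same bound. Writing $\theta=W_{\mathrm p}$, and $\hat\theta$ for the first $N$ entries of $\hat W$, we obtain
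$$\dot x_1=-ax_1+(\theta-\hat\theta)^{\mathrm T}\omega,\qquad z=x_1^2,\qquad\|Y\|=2|x_1|\,\|\omega\|,\qquad E=\tfrac12\|\theta\|^2.\tag{10}$$
Here safety is exactly the constraint $\|e\|<\epsilon$. Causality and uniqueness give the following property.

**(C)** Two choices of $(\theta(\cdot),\omega(\cdot))$ with the same $\omega$ and the same $\theta^{\mathrm T}\omega$ on $[0,t]$ produce the same trajectory on $[0,t]$.

The next lemma says that correcting a weight error $d$ at rate $\kappa$ can be made to consume $d^2/(2\kappa)$ of the safety margin.

**Lemma 1.** *Fix $\theta$ and $\omega$ on $[0,t_0]$ with $\omega(t_0)=0$, and keep $\theta$ constant afterwards. Suppose that an update law is safe on (10) with rate at most $\kappa$ for every continuation of $\omega$. Let*
$$d=|\theta_i(t_0)-\hat\theta_i(t_0)|,\qquad0<d'<d,\qquad A>a/d',\qquad T=\frac1{Ad'-a},\qquad\eta>0.$$
*Then there is a continuation of $\omega$, called a pulse, that uses only coordinate $i$, is bounded by $A$, vanishes from some time $t_1$ on, and gives*
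$$z(t_1)\ge z(t_0)+\frac{d^2-d'^2}{2\kappa}-2aT-\eta,\qquad|\theta_i-\hat\theta_i(t_1)|\le d'+\eta.\tag{11}$$
*In particular, if $d>0$, then for every $\eta>0$ some pulse gives*
$$z(t_1)\ge z(t_0)+\frac{d^2}{2\kappa}-\eta,\qquad|\theta_i-\hat\theta_i(t_1)|\le\eta.\tag{12}$$

*Proof.* Choose signs $\varsigma_1,\varsigma_2$ such that $v=\varsigma_1x_1$ and $\xi=\varsigma_2(\theta_i-\hat\theta_i)$ satisfy $v(t_0)\ge0$ and $\xi(t_0)=d$. Put $\omega_i=\varsigma_1\varsigma_2\ell(t)$ with $\ell\ge0$. Then
$$\dot v=-av+\ell\xi,\qquad|\dot\xi|\le2\kappa\ell|v|,\qquad|v|<1.$$

As a trial, let $\ell$ rise linearly to $A$ in a time $\tau\le1$, stay at $A$ for a time $T$, and then return to zero. As long as $\xi\ge d'$, we have $v\ge0$, and on the plateau we have $\dot v\ge1/T$. Since $v<1$, the variable $\xi$ reaches $d'$ for the first time at some $t_*\le t_0+\tau+T$. On $[t_0,t_*]$,
$$\dot z=-2az+2\ell v\xi\ge-2a-\xi\dot\xi/\kappa.\tag{13}$$
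Hence $z(t_*)\ge z(t_0)+(d^2-d'^2)/(2\kappa)-2a(T+\tau)$.

Now replace $\ell$ after $t_*$ by a linear descent that reaches zero at $t_1=t_*+\tau$. By (C), the trajectory up to $t_*$ is unchanged. During the descent, $|\dot\xi|\le2\kappa A$ and $|\dot z|\le2a+2A(d'+2\kappa A)$. A small $\tau$ gives (11). Taking $d'$ small and then $A$ large gives (12). ∎

### B. Constant parameters

For a profile $K$, define
$$\Sigma_N(K)\triangleq\sup_{0=E_0\le E_1\le\dots\le E_N}\ \sum_{i=1}^N\frac{E_i-E_{i-1}}{K(E_i)}.\tag{14}$$

When $\Sigma_N(K)<1$, choose $\eta>0$ with $\Sigma_N(K)+(N+1)\eta<1$ and consider the following law. Let $t_0=0$ and $E_0=0$, and let $\mathcal A_0$ be the $N$-dimensional affine space obtained by varying the unknown entries of $\pi$. In phase $k$, which begins at $t_k$, use
$$\dot{\hat W}=\kappa Y,\qquad\kappa=K(E_k),\tag{15}$$
and monitor $J(t)\triangleq\int_0^t\kappa p\,d\tau$. The phase ends at the first time $t_{k+1}$ at which $J=E_k+\eta K(E_k)$. At that time, set
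$$\begin{aligned}\mathcal A_{k+1}&=\big\{\pi'\in\mathcal A_k:\ \mathcal E_{\pi'}(\hat W_0)-\mathcal E_{\pi'}(\hat W(t_{k+1}))=J(t_{k+1})\big\},\\E_{k+1}&=\inf\big\{\mathcal E_{\pi'}(\hat W_0):\ \pi'\in\mathcal A_{k+1},\ \Lambda'>0\big\}.\end{aligned}\tag{16}$$
The new constraint is affine in $\pi'$, and is read as such on all of $\mathcal A_0$, because
$$\mathcal E_\pi(\hat W_0)-\mathcal E_\pi(\hat W)=\mathrm{tr}\big([W_{\mathrm p}^{\mathrm T},-I_m](\hat W-\hat W_0)\big)-\tfrac12\mathrm{tr}\big(\Lambda(\hat W^{\mathrm T}\hat W-\hat W_0^{\mathrm T}\hat W_0)\big).$$
Since (8) is convex in $\pi$, each switch requires one convex program.

**Theorem 1.** *Consider (3) and (4) under Assumptions 1 and 2, with $N$ unknown constant parameters, and let $K$ be a profile.*

*(i) If an update law attains $K$ on the test system (10), then $\Sigma_N(K)\le1$.*

*(ii) If $\Sigma_N(K)<1$, then the law (15), (16) attains $K$. It switches at most $N$ times, and $e$ and $\hat W$ are bounded.*

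*Proof.* (i) Fix $0=E_0\le\dots\le E_N$ and start with $\theta=0$. We reveal one weight at a time, skipping indices with $E_i=E_{i-1}$.

Suppose that pulses have been applied only in coordinates $1,\dots,i-1$. Change $\theta_i$, from time zero on, to $\pm\sqrt{2(E_i-E_{i-1})}$. Since $\omega_i$ has been zero so far, (C) shows that the trajectory so far is unchanged for either sign. Choose the sign opposite to the current $\hat\theta_i$, so that $d\ge|\theta_i|$.

The new weight vector has size $E_i$, so the law has rate at most $K(E_i)$ for every continuation. By (12), a pulse in coordinate $i$ raises $z$ by at least $(E_i-E_{i-1})/K(E_i)-\eta$. After the last pulse,
$$1>z\ge\sum_{i=1}^N\frac{E_i-E_{i-1}}{K(E_i)}-N\eta.$$
Letting $\eta\to0$ proves (i).

(ii) We argue on the maximal interval on which $z<1$. By (9), the true $\pi$ belongs to every $\mathcal A_k$. Hence $E_k\le E$, and the rate is at most $K(E)$.

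Since $\mathcal E_{\pi'}\ge0$ when $\Lambda'>0$, (16) gives
$$E_{k+1}\ge J(t_{k+1})=E_k+\eta K(E_k)>E_k.\tag{17}$$
Each $E_k$ is the infimum of the same function over $\mathcal A_k\cap\{\Lambda'>0\}$. This includes $k=0$, because $\mathcal A_0$ contains the nominal parameters. Thus $\mathcal A_{k+1}$ is a nonempty proper affine subspace of $\mathcal A_k$, and there are at most $N$ switches.

By (17), phase $j$ starts with $J\le E_j$, so $J\le E_j+\eta K(E_j)$ throughout that phase. For $j\ge1$, it also starts with $J\ge E_{j-1}$. Since $\dot z\le p=\dot J/K(E_j)$ in phase $j$, every time $t$ in phase $k$ satisfies
$$z(t)\le(k+1)\eta+\sum_{j=1}^k\frac{E_j-E_{j-1}}{K(E_j)}\le(N+1)\eta+\Sigma_N(K)<1.$$

Finally, $J(t)-J(t_k)\ge K(E_k)\big(z(t)-z(t_k)\big)\ge-K(E)$ in phase $k$. Therefore $\mathcal E_\pi(\hat W)=E-J\le E+(N+1)K(E)$. The solution is bounded and stays away from $z=1$, so it is global and safe. ∎

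**Corollary 1.** *For all $\gamma,\delta>0$, the profile $\gamma+(1+\delta)NE$ is $N$-attainable. Every $N$-attainable profile satisfies*
$$\liminf_{E\to\infty}\frac{K(E)}{E}\ge N.$$
*This lower bound holds even if the guarantee is required only for basis functions with $\|\sigma_{\mathrm p}\|\le1$.*

*Proof.* For the stated profile, each term of (14) is at most $1/((1+\delta)N)$, so Theorem 1(ii) applies.

Conversely, suppose that $K(E)\le LE$ on an unbounded set. Choose $E_1,\dots,E_N$ in this set, and let $E_1$ and the ratios $E_i/E_{i-1}$, $i\ge2$, tend to infinity. Repeat the proof of Theorem 1(i), using (11) with $A=1$ and $d'=|\theta_i|^{1/2}$. Then $T\to0$, and each pulse adds at least $1/L-\eta-o(1)$ to $z$. Hence $N/L\le1$. ∎

**Remark 2.** Theorem 1(i) remains true if a finite term $L_0(E)$, such as a bounded leakage, is added to the right side of (7). Indeed, (13) is then replaced by $\dot z\ge-2a-L_0d/\kappa-\min\{\xi,d\}\dot\xi/\kappa$, and the additional loss vanishes with the length of the pulse.

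We next compare these limits with those of barrier designs. A law is *memoryless* if $\dot{\hat W}=\varphi(z)Y$, where $\varphi:[0,z_*)\to(0,\infty)$ is locally Lipschitz and $z_*\le1$.

**Theorem 2.** *In the setting of Theorem 1, the following are equivalent for a locally Lipschitz profile $K$.*

*(i) $K$ is $N$-attainable for every $N$.*

*(ii) $K$ satisfies*
$$\int_0^\infty\frac{dE}{K(E)}\le1.\tag{18}$$

*(iii) One memoryless law attains $K$ for every system and every $N$.*

*(iv) A memoryless law attains $K$ on (10) with $N=1$.*

*Proof.* Clearly (iii) implies (i) and (iv).

Assume (i). By Theorem 1(i), every right-endpoint Riemann sum of $1/K$ on every interval $[0,E]$ is at most one. This gives (ii).

Assume (ii). Let $z_*$ be the value of the integral, and let $\phi:[0,z_*)\to[0,\infty)$ be the inverse of $E\mapsto\int_0^EdE'/K(E')$. Take $\varphi=\phi'=K\circ\phi$. By (5) and (9), $\phi(z)+\mathcal E_\pi(\hat W)$ is nonincreasing. Hence $\hat W$ is bounded, $z\le\phi^{-1}(E)<z_*$, and $\varphi(z)\le K(E)$. This gives (iii).

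Assume (iv), and put $\phi(z)=\int_0^z\varphi$. For $E>0$, apply the trial signal in the proof of Lemma 1 at $t_0=0$ with $\theta=\sqrt{2E}$. On $(0,t_*]$ we have $Y\ne0$, so $\varphi(z)\le K(E)$ there, and
$$\tfrac d{dt}\big[\phi(z)+\xi^2/2\big]=-2az\varphi(z)\ge-2aK(E).$$
Thus $\phi(z(t_*))\ge E-d'^2/2-2aK(E)(T+\tau)$, which can be made arbitrarily close to $E$. It follows that $\phi$ is unbounded and that $\varphi(\zeta)\le K(E)$ whenever $\phi(\zeta)<E$. By continuity, $\varphi\le K\circ\phi$. The substitution $E=\phi(\zeta)$ now gives
$$\int_0^\infty\frac{dE}{K(E)}=\int_0^{z_*}\frac{\varphi(\zeta)}{K(\phi(\zeta))}\,d\zeta\le1.\qquad∎$$

**Remark 3.** The law (6) without projection has $\phi=\gamma z/(1-z)$ and the profile $K=(\gamma+E)^2/\gamma$. Equality holds in (18), so no other locally Lipschitz profile that is attainable for all $N$ lies below it. Its growth can nevertheless be reduced, since
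$$K(E)=\delta^{-1}(\gamma+E)\big[1+\ln(1+E/\gamma)\big]^{1+\delta},\qquad\delta>0,\tag{19}$$
also gives equality. No memoryless law attains a profile of order $E\ln E$. The linear profile of Corollary 1 therefore lies beyond every choice of barrier function in such a law.

### C. Time-varying weights

Let $\Lambda=I_m$ be known, let $\beta>0$, and fix any $w_0>0$. Denote by $\mathcal W(w,r)$ the Lipschitz weight paths with $\|W_{\mathrm p}\|\le w$ and $\|\dot W_{\mathrm p}\|\le r$. We say that a law *attains the pair* $(K,\mu)$ if it is safe with rate at most
$$\max\{K(w^2/2),\ \mu wr/\beta\}\tag{20}$$
for all $w\ge w_0$, all $r\ge0$, all paths in $\mathcal W(w,r)$, and all basis functions. Such a law is given neither $w$ nor $r$.

To design one, let the profile $K$ satisfy (18), let $\mu>1$, and put
$$q=\mu^{1/4},\qquad C=\frac{8q^8}{(q-1)^3},\qquad w_i=w_0q^i\quad(i\in\mathbb Z).$$
Freeze the last $m$ rows of $\hat W$. Let $\theta$, $\hat\theta$, and $y$ be the vectorizations of $W_{\mathrm p}$ and of the first $s$ rows of $\hat W$ and $Y$. Then $p=(\theta-\hat\theta)^{\mathrm T}y$ and $\|y\|\le\|Y\|$.

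List the integer pairs $(j,i)$ with $i\ge0$ and $q^j\ge CK(w_{i-1}^2/2)$ in lexicographic order. Since $K(0)>0$ and $K$ is unbounded, each pair has finitely many predecessors. The law runs through this list, one phase per pair. In phase $(j,i)$, it sets $\kappa=q^j$ and $B=w_{i+1}$, and uses
$$\dot{\hat\theta}=\begin{cases}-\kappa\|y\|\,\hat\theta/\|\hat\theta\|&\text{until }\|\hat\theta\|\le B\text{ first holds in the phase},\\\kappa\,\mathrm{Proj}_B(\hat\theta,y)&\text{from then on.}\end{cases}\tag{21}$$
The phase ends when the measured quantity
$$S(t)\triangleq\|\hat\theta(t)\|^2+\int_0^t\kappa\,(p-\beta/q)\,d\tau\tag{22}$$
has risen by $3B^2$ above its running minimum over that phase. The search over radii restarts at each gain, so the law does not retain a large radius that was caused by fast drift.

**Theorem 3.** *Consider (3) and (4) under Assumptions 1 and 2, with $\Lambda=I_m$ and $\beta>0$.*

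*(i) Let $w,r>0$. If a law, even one that knows $w$ and $r$, is safe on (10) with rate at most $\kappa$ for all paths in $\mathcal W(w,r)$ and all basis functions, then $\kappa\ge w^2+wr/\beta$. In particular, no pair with $\mu<1$ is attained on (10).*

*(ii) If a profile $K$ satisfies (18) and $\mu>1$, then the law (21), (22) attains $(qCK,\mu)$ for every $N$. It switches finitely often, and $e$ and $\hat W$ are bounded.*

*(iii) Let $K$ be a profile such that $K(E)/E$ is nondecreasing for large $E$. If a law attains $(K,\mu)$ on (10) with $N>2\mu$, then $\int_0^\infty dE/K(E)<\infty$.*

*Proof.* (i) Start with $\theta_1=w$ and all other weights zero, and apply a pulse satisfying (12). Then repeat the following cycle: with $\omega=0$, move $\theta_1$ to its negative at speed $r$, and apply another pulse.

During a move, $\hat\theta$ is constant by (7), and $z$ is multiplied by $\rho=\exp(-2\beta w/r)$. The next pulse has $d\ge2w-\eta$. The values $z_k$ after the pulses therefore satisfy
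$$z_{k+1}\ge\rho z_k+\frac{(2w-\eta)^2}{2\kappa}-\eta.$$
All $z_k$ are below one. Letting $k\to\infty$ and then $\eta\to0$ gives
$$\kappa\ge\frac{2w^2}{1-\rho}=w^2\Big(1+\coth\frac{\beta w}r\Big)\ge w^2+\frac{wr}\beta.$$

(ii) We first show that a phase never ends if
$$w\le B/q\qquad\text{and}\qquad Br\le\beta\kappa/q.\tag{23}$$
In the first mode of (21), $\|\hat\theta\|>w$, so
$$\dot S\le-2\kappa\|y\|\|\hat\theta\|+\kappa\|y\|(w+\|\hat\theta\|)\le0.$$
In the second mode, $\|\hat\theta\|\le B$, and (1) and (23) give
$$\dot S\le(\theta+\hat\theta)^{\mathrm T}\dot{\hat\theta}-\beta\kappa/q\le\tfrac d{dt}\big[\tfrac12\|\hat\theta\|^2+\theta^{\mathrm T}\hat\theta\big].$$
The bracket lies in $[-B^2/2,3B^2/2]$. Hence $S$ rises by at most $2B^2$ on any subinterval of the phase, and the phase does not end.

Given $w\ge w_0$, let $i\ge0$ be the least index with $w_i\ge w$, so that $w_{i-1}<w$. Let $j$ be the least integer with
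$$q^j\ge\max\{CK(w_{i-1}^2/2),\ qw_{i+1}r/\beta\}.$$
The pair $(j,i)$ is listed and satisfies (23), so the law never passes it. There are thus finitely many phases, and the rate is at most
$$q^j\le\max\{qCK(w^2/2),\ q^4wr/\beta\}.$$

It remains to prove safety. For each $i$, sum the geometric series in $j$, and use
$$w_{i+1}^2=\frac{2q^6}{q^2-1}\cdot\frac{w_{i-1}^2-w_{i-2}^2}2.$$
Monotonicity of $K$ and (18) then give
$$\sum_{\text{listed pairs}}\frac{B^2}\kappa\le\frac q{C(q-1)}\sum_{i\ge0}\frac{w_{i+1}^2}{K(w_{i-1}^2/2)}\le\frac{2q^7}{C(q-1)(q^2-1)}\le\frac{q-1}{8q}.\tag{24}$$
As long as $z<1$, (5) and (22) yield
$$z(t)\le\int_0^t\exp(-\beta(t-\tau))\Big[\frac\beta q+\frac{\dot S}\kappa-\frac1\kappa\frac d{d\tau}\|\hat\theta\|^2\Big]d\tau.$$
We bound the three terms separately.

- The first contributes at most $1/q$.
- By (2) and the stopping rule, the second contributes at most $3B^2/\kappa$ per phase.
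- The phases with a given $j$ form one time interval. Let $B_j$ be the largest radius listed with $j$. The sequence $B_j$ is nondecreasing, $\hat\theta(0)=0$, and $\|\hat\theta\|$ increases only while it is below the current radius. Hence $\|\hat\theta\|\le B_j$ on this interval, and by (2) the third term contributes at most $B_j^2/q^j$ there.

Combining these bounds with (24), we obtain
$$z(t)\le\frac1q+4\cdot\frac{q-1}{8q}=\frac{q+1}{2q}<1.$$
Since $\hat\theta$ is also bounded, the solution is global and safe.

(iii) By (i), $\mu\ge1$. Suppose that the integral diverges. Choose $R>1$ with $(1-1/R)^2>2\mu/N$, and put
$$b_k=b_0R^k,\qquad G_k=\frac{b_k^2}{2K(b_k^2/2)},$$
where $b_0\ge w_0$ is so large that $G_k$ is nonincreasing. The integral of $1/K$ over $[b_k^2/2,b_{k+1}^2/2]$ is at most $R^2G_k$. Hence $\sum_kG_k=\infty$.

The drift lets us reuse each weight indefinitely. Start with $\theta=0$. Round $j=0,1,\dots$ begins with a pause, during which $\omega=0$, of length
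$$T_j=2\mu G_{jN+1}/\beta.$$
It continues with the steps $k=jN+i$, for $i=1,\dots,N$. In step $k$, alter the weight path so that $\theta_i$ moves by $\pm(b_k-b_{k-1})$ at constant speed during this round's pause and is constant afterwards. Since $\omega_i$ has been zero since the pause began, (C) shows that the trajectory so far is unchanged. Choose the sign that makes $d\ge b_k-b_{k-1}$.

The altered path has total length at most $b_k$, and the pause lengths are nonincreasing. The path therefore belongs to $\mathcal W(b_k,b_k/T_j)$. For this class, the bound (20) equals $K(b_k^2/2)$, because
$$\frac{\mu b_k^2}{\beta T_j}=\frac{b_k^2}{2G_{jN+1}}\le\frac{b_k^2}{2G_k}=K(b_k^2/2).$$
By (12), we can finish step $k$ with a pulse in coordinate $i$ that raises $z$ by at least $(1-1/R)^2G_k-2^{-k}$.

The pause of round $j$ lowers $z$ by at most $\beta T_j=2\mu G_{jN+1}$. For $j\ge1$, this is at most $2\mu/N$ times the sum of $G_k$ over round $j-1$. After $M$ rounds,
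$$z\ge\Big[\Big(1-\frac1R\Big)^2-\frac{2\mu}N\Big]\sum_{k=1}^{MN}G_k-2\mu G_1-1.$$
The right side exceeds one for some finite $M$, which contradicts safety. ∎

**Remark 4.** Let $1<\mu<N/2$, which is possible as soon as $N\ge3$, and let $K(E)/E$ be eventually nondecreasing. By Theorem 3, some constant multiple of $K$ can be paired with $\mu$ for all systems with $N$ unknown weights if and only if $\int_0^\infty dE/K<\infty$. In particular, (19) gives a magnitude term of order $w^2\ln^{1+\delta}w$. A term of order $w^2\ln w$ is impossible, as one sees by applying (iii) to a multiple of $\max\{1,E\ln E\}$. Thus the linear profile of Corollary 1 cannot be combined in (20) with a nearly optimal drift coefficient.

## V. Illustrative Examples

We first evaluate the guarantees for the Van der Pol example of [1], which has $N=4$ and $\Lambda=0.75$. Freeze its weights at their amplitudes, $W_{\mathrm p}=[0.3,0.3,1]^{\mathrm T}$, and take $\gamma=0.05$ and $\delta=0.1$. The table lists guaranteed bounds on the normalized rate, not simulated values.

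| Weights | Informed benchmark $E$ | Law (6) | Law (15), (16) |
|---|---|---|---|
| $W_{\mathrm p}$ | 0.83 | 15.4 | 3.7 |
| $10W_{\mathrm p}$ | 78.7 | $1.24\times10^5$ | 346 |

Second, the simulations in [1] show a lower effective adaptation rate with a time-varying performance bound than with a constant one. We now show that the order can be reversed when the decay margin vanishes.

Take the plant of (10) with $N=2$ and $\theta=[\cos rt,\sin rt]^{\mathrm T}$. In this example only, use the initial values $x_1(0)=1/4$ and $\hat\theta(0)=[0,-1]^{\mathrm T}$. Apply (6) with the projection of [1], using bounds $\pm2$ and tolerance $1/2$. This projection is inactive on $[-1,1]^2$, keeps $\|\hat\theta\|\le3$, and satisfies the second inequality in (1) for our $\theta$. Write $\phi=\gamma z/(1-z)$ and $\kappa=\phi'(z)=(\gamma+\phi)^2/\gamma$.

Consider the performance bound
$$\epsilon(t)=\begin{cases}\exp(a(1-t)),&t\le1,\\\tfrac12\big[1+\exp(-2a(t-1))\big],&t\ge1.\end{cases}$$
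It satisfies Assumption 2 with $\beta=0$, and $f=0$ on $[0,1]$. Now $z=x_1^2/\epsilon^2$ and $y=2x_1\omega/\epsilon^2$. On $[0,1]$, define
$$\phi(z^*(t))=\phi(z(0))+rt,\qquad x_1^*=\epsilon\sqrt{z^*},\qquad\omega=\frac{r\epsilon^2}{2\phi'(z^*)x_1^*}\,\theta,$$
and let $\omega$ descend linearly to zero afterwards.

Then $x_1=x_1^*$ and $\hat\theta=[\sin rt,-\cos rt]^{\mathrm T}$ solve the closed loop on $[0,1]$, because $\kappa y=r\theta=\dot{\hat\theta}$ and $\kappa p=r=\kappa\dot z^*$. At $t=1$, the effective adaptation rate $\kappa/(k_1\epsilon^2)$ is therefore at least $2r^2/\gamma$.

Next, use the tighter constant bound $\bar\epsilon=\inf\epsilon=1/2$ with the same plant, weights, and basis function. Let $Q=\frac12\|\hat\theta\|^2-\theta^{\mathrm T}\hat\theta$, which lies in $[-1/2,15/2]$. Since $z\kappa\ge\phi^2/\gamma$,
$$\tfrac d{dt}(\phi+Q)\le-2az\kappa-\dot\theta^{\mathrm T}\hat\theta\le-2a\phi^2/\gamma+3r.$$
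Initially $\phi=\gamma/3$, and $\phi+Q$ is nonincreasing whenever $\phi\ge\sqrt{3\gamma r/(2a)}$. Hence
$$\phi\le\max\big\{\gamma/3,\ \sqrt{3\gamma r/(2a)}\big\}+8\qquad\text{for all }t.$$
The effective adaptation rate $8\kappa$ is at most $12r/a+O(\sqrt r)$ as $r\to\infty$. For this family of systems, relaxing the constant bound to the time-varying one thus multiplies the peak rate by a factor of order at least $r$.

## VI. Conclusion

We established worst-case limits on the effective adaptation rate for the architecture of [1], under exact measurements and zero initial error. For $N$ constant parameters, an unknown uncertainty size asymptotically costs a factor of $N$. Barrier laws are optimal among laws whose guarantees do not depend on $N$, but they cannot exploit a small $N$. For drifting weights, with known control effectiveness and a positive decay margin, the optimal drift coefficient can be approached without upper bounds on the uncertainty. With three or more weights, this carries an unavoidable logarithmic cost in the magnitude term.

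We have not settled the boundary case $\Sigma_N(K)=1$, the best magnitude term when $N\le2\mu$, or the drifting case with unknown $\Lambda$. Noisy measurements and controllers that add feedback terms to (4) are outside the present analysis.

## References

[1] E. Arabi, K. Garg, and D. Panagou, "Safety-critical adaptive control with nonlinear reference model systems," arXiv:1909.07916, 2019.

[2] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[3] E. Arabi, B. C. Gruenwald, T. Yucelen, and N. T. Nguyen, "A set-theoretic model reference adaptive control architecture for disturbance rejection and uncertainty suppression with strict performance guarantees," *Int. J. Control*, vol. 91, 2018.

[4] E. Arabi and T. Yucelen, "Set-theoretic model reference adaptive control with time-varying performance bounds," *Int. J. Control*, vol. 92, 2019.

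[5] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," arXiv:1910.00555, 2019.

[6] B. T. Lopez and J.-J. E. Slotine, "Unmatched control barrier functions: Certainty equivalence adaptive safety," arXiv:2207.13873, 2022.

[7] V. H. P. Rodrigues and T. R. Oliveira, "Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree," arXiv:2612.00630, 2026.

[8] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[9] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[10] M. Streeter and H. B. McMahan, "No-regret algorithms for unconstrained online convex optimization," in *Advances in Neural Information Processing Systems*, 2012.

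[11] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," arXiv:2402.10898, 2024.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[15] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[16] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Trans. Autom. Control*, vol. 37, 1992.
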